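# Warmstarting Multiparametric Conic Problems: Reduction to Bounded Size after a Random Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study reoptimization for linear, conic quadratic and semidefinite problems whose data $(A,b,c)$ depend affinely on $p$ parameters. The data are normalized but otherwise arbitrary. One Gaussian vector with standard deviation $\sigma\le1$ is added to $(b,c)$, and we consider primal-dual solutions of norm at most $R\ge1$. Let $N$ count the variables and constraints. We prove that, with high probability, all such solutions of all members of the family, degenerate ones included, are described by $(NR/\sigma)^{O(p)}$ analytic complementarity systems in $O(p)$ unknowns. Neither bound depends on the tolerance $\epsilon$.

For fixed $p$ and in real arithmetic, this has two consequences. After preprocessing that is polynomial in $N$, $R$, $1/\sigma$ and $\log(1/\epsilon)$, any member having such a solution can be solved to tolerance $\epsilon$ in polylogarithmic time per coordinate. Within a polynomial bound of the same kind, a polynomial of fixed degree can be minimized globally over these solutions, to tolerance $\epsilon$. The exponents are large and the results are theoretical.

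**Keywords** Warmstart · Conic Programming · Multiparametric Programming · Smoothed Analysis

## 1 Introduction

A conic solver is often called many times by a larger program that varies a few quantities, such as a target return, the state of a controlled system or the decision of a leader. The purpose of *warmstarting* is to make the later calls cheap by reusing earlier work. We ask how cheap they can become.

For interior point methods, Yildirim and Wright [26] restart from stored iterates. Skajaa, Andersen and Ye [23] use only the final solution of the previous problem, as do Chen, Goulart and Jones [11]. The experiments in [23] show substantial savings on randomly perturbed linear programs and along an efficient frontier. In all of these schemes, each new problem is still treated at its full size.

The alternative is to solve the whole family in advance. For linear and quadratic programs with parametric $b$ and $c$, the solution is piecewise affine [8], but one parameter can already produce exponentially many pieces [18]. For other convex problems one uses piecewise affine approximations [7], which need on the order of $\epsilon^{-p/2}$ pieces when the value function is curved.

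Random perturbations remove the exponential growth in several polyhedral settings. Examples are the shadow bounds for the simplex method [3, 16, 24], low-dimensional projections of integral polytopes [15] and discrete Pareto sets [22]. For semidefinite programs, nondegeneracy is generic [2, 12], and the singularities of one-parameter families have been studied in [6, 14]. These results are qualitative. The optimality conditions can have exponential algebraic degree [19], so degree bounds do not turn them into polynomial estimates.

The contribution of this paper concerns families with several parameters. With one parameter, transition points are isolated. With more, they form hypersurfaces that meet one another, and a calling program may steer directly into the intersections. Degenerate problems must therefore be solved along with the rest.

We do this by replacing the warm *point* with a *reduced model*. One factorization eliminates all well-conditioned directions and leaves a small complementarity system in the others. For normalized data, Gaussian noise on $(b,c)$ and solutions of norm at most $R$, we show that the following hold with high probability.

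1. All problems within an inverse polynomial distance of a given one are described by few models of small size (Theorem 1). The changes may affect all of $A$, $b$ and $c$, and may depend on the noise.
2. A family with $p$ parameters is described by $(NR/\sigma)^{O(p)}$ models of size $O(p)$ (Theorem 2).
3. For fixed $p$, the models can be compiled into a table of polynomial size with polylogarithmic query time per coordinate (Theorem 3).
4. For fixed $p$, a polynomial of fixed degree can be minimized over the solutions, to tolerance $\epsilon$, in time polynomial in $NR/\sigma$ and $\log(1/\epsilon)$ (Theorem 4). Problems of this type include quadratic programming with one negative eigenvalue, which is NP-hard in the worst case [20].

The matrix $A$ is never randomized, and no assumption is made on its rank or conditioning.

Several ingredients are known. We use Minty's parametrization of monotone maps [17]. Lemma 3 is a quantitative relative of the results on their singular sets in [1], and Lemma 4 is an isolation lemma in the spirit of [5]. The models combine Lyapunov–Schmidt elimination with a local reduction of the cone [9], in exponential coordinates similar to those of [21]. The table uses the point location scheme of [10]. The new step is to bound the total degeneracy simultaneously at all nearby solutions, with polynomial constants and a geometric tail.

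We consider the primal-dual pair

$$
\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad
\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}, \tag{1}
$$

where $\mathcal K$ is a symmetric cone of dimension $n$, for instance a product of orthants, quadratic cones and semidefinite cones. There are $m$ equations, and $N=n+m$.

Section 2 fixes the setting and Section 3 constructs and analyzes the models. Section 4 gives the two algorithms. Section 5 shows that neither the noise nor the exponential dependence on $p$ can be removed, and Section 6 concludes.

## 2 Optimality Conditions and Perturbation Model

The cone $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra $E$ with product $\circ$. We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and write $\operatorname{mat}(h)x=h\circ x$. Vectors carry the Euclidean norm and matrices the operator norm. We need the following standard facts [13, 25].

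- Every $w\in E$ has a spectral decomposition $w=\sum_i\lambda_ie_i$. The frame $(e_i)$ gives the orthogonal Peirce decomposition $E=\bigoplus_{i\le j}E_{ij}$, and $\operatorname{mat}(w)$ acts on $E_{ij}$ as $(\lambda_i+\lambda_j)/2$. In particular, $\|\operatorname{mat}(w)\|\le\|w\|$.
- The operator $\exp(\operatorname{mat}(h))$ is self-adjoint and maps $\mathcal K$ onto itself.
- For a scalar function $\psi$, the map $w\mapsto\sum_i\psi(\lambda_i)e_i$ inherits the Lipschitz constant of $\psi$. If $\psi$ is $C^1$ near the eigenvalues, the derivative acts on $E_{ij}$ as the divided difference of $\psi$ at $(\lambda_i,\lambda_j)$.
- In each simple component of $E$, the ordered eigenvalues are $1$-Lipschitz.

Put $d=(b,c)$. A *solution* of the problem $(A,d)$ is a triple $(x,y,s)$ that is feasible in (1) and has $\langle x,s\rangle=0$. An *$\epsilon$-solution* is a triple within distance $\epsilon$ of a solution of some $(A,d')$ with $\|d'-d\|\le\epsilon$. A change of data $\Delta=(\Delta A,\Delta d)$ has norm $\|\Delta\|=\max\{\|\Delta A\|,\|\Delta d\|\}$.

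Let $w_+$ and $w_-$ be the projections of $w$ and $-w$ onto $\mathcal K$. The complementary pairs in $\mathcal K\times\mathcal K$ are exactly the pairs $(x,s)=(w_+,w_-)$. We identify such a triple $(x,y,s)$ with $z=(w,y)$, which has the same norm. Then $z$ is a solution if and only if

$$
F(z):=(Aw_+,\ A^Ty+w_-)=d .
$$

Throughout, $A$ is deterministic with $\|A\|\le1$. The vector $d$ is Gaussian with arbitrary mean and covariance $\sigma^2I$, and $\sigma\le 1\le R$. We fix any number

$$
B\ \ge\ C_0\max\{N,\ R,\ \sqrt N/\sigma\}, \tag{2}
$$

where $C_0\ge200$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$, so $C/B$ is as small as we need. Algorithms use real arithmetic, with spectral and singular value decompositions treated as exact operations of polynomial cost.

We use only one property of the noise. There is a probability density $\varphi$ such that

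$$
\text{the density of } d \text{ is at most } 2\varphi,\qquad \log\varphi \text{ is } L\text{-Lipschitz},\qquad L=2\sqrt N/\sigma . \tag{3}
$$

To see this, replace the Gaussian exponent $-r^2/2\sigma^2$ by its tangent line beyond the radius $r_0=2\sqrt N\sigma$. This increases the density and makes its logarithm $L$-Lipschitz. The radial Gaussian density decreases beyond $r_0/2$, so at $r_0$ it is at most $1/(\sqrt N\sigma)$. The new mass beyond $r_0$ is therefore at most $1/(\sqrt N\sigma(L-N/r_0))\le1$. Normalizing gives $\varphi$.

Finally, define

$$
u(z)=(y,-w_+),\qquad G=F+\alpha u,\qquad \alpha=B^{-2}.
$$

**Lemma 1** *The map $F$ is $2$-Lipschitz, and $G$ is a homeomorphism onto $\mathbb R^m\times E$. For all $z,z'$,*

$$
\|F(z)-F(z')\|\le\|G(z)-G(z')\|,\qquad
\frac{\alpha}{3}\|z-z'\|\le\|G(z)-G(z')\|\le3\|z-z'\| .
$$

*Proof* Write $[\,\cdot\,]$ for the difference between the values at $z$ and $z'$. We have

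$$
\langle [F],[u]\rangle=-\langle[x],[s]\rangle=\langle x,s'\rangle+\langle x',s\rangle\ge0 .
$$

This gives $\|[x]\|^2+\|[s]\|^2\le\|[w]\|^2$, and hence the upper Lipschitz bounds. It also gives $\|[G]\|^2\ge\|[F]\|^2+\alpha^2\|[u]\|^2$.

If $F_2$ is the second block of $F$, then $[w]=[x]+A^T[y]-[F_2]$. Therefore $\|[z]\|\le2\|[u]\|+\|[F]\|\le3\|[G]\|/\alpha$. So $G$ is injective and has closed image. The image is also open, by invariance of domain. □

We let $\pi$ be the distribution of $G^{-1}(\zeta)$ when $\zeta$ has density $\varphi$. It has density $\varphi(G(z))\,|\det DG(z)|$.

## 3 Warmstarting

### 3.1 Reduced Models

A *center* is a point $z^\circ=(w^\circ,y^\circ)$ with

$$
\|z^\circ\|\le2R,\qquad \|F(z^\circ)-d\|\le B^{-15}. \tag{4}
$$

A sufficiently accurate final solution of norm at most $R$ is one example. We now attach a model to each center.

Set $\theta=B^{-3}$. Let $E_0$ be the sum of the Peirce spaces $E_{ij}$ of $w^\circ$ with $|\lambda_i|,|\lambda_j|\le\theta$. This is a subalgebra, on which strict complementarity nearly fails. Let $E_1=E_0^\perp$, put $x^\circ=w^\circ_+$ and $s^\circ=w^\circ_-$, and let $x_0^\circ,s_0^\circ$ be their components in $E_0$.

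The operator $\operatorname{mat}(x^\circ+s^\circ)$ preserves $E_1$, and its eigenvalues there exceed $\theta/2$. For $v\in E_1$, let $h\in E_1$ solve $h\circ(x^\circ+s^\circ)=v$. For $\chi=(v,\eta,x',s')\in E_1\times\mathbb R^m\times E_0\times E_0$, define $\Gamma(\chi)=(X,y,S)$ by

$$
X=e^{\operatorname{mat}(h)}(x^\circ+x'),\qquad y=y^\circ+\eta,\qquad S=e^{-\operatorname{mat}(h)}(s^\circ+s'). \tag{5}
$$

We call $\chi$ *admissible* if it is real and

$$
x_0^\circ+x'\in\mathcal K,\qquad s_0^\circ+s'\in\mathcal K,\qquad \langle x_0^\circ+x',\,s_0^\circ+s'\rangle=0. \tag{6}
$$

In that case $X,S\in\mathcal K$ and $\langle X,S\rangle=\langle x^\circ+x',s^\circ+s'\rangle=0$.

The map $\Gamma$ is entire. On each Peirce space, $h\circ x^\circ$ and $h\circ s^\circ$ are multiples of $v$, with nonnegative factors that sum to one. So both have norm at most $\|v\|$. For complex $\chi$ with $\|\chi\|\le\theta/4$ we have $\|\operatorname{mat}(h)\|\le2\|h\|\le1$. The exponential series then gives $\|\Gamma(\chi)-\Gamma(0)\|\le C\|\chi\|$. By Cauchy's estimates,

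$$
\|D\Gamma(\chi)\|\le C,\qquad \|D^2\Gamma(\chi)\|\le CB^3\qquad(\|\chi\|\le\theta/8). \tag{7}
$$

The linear part of $X-S$ at $\chi=0$ is $v+x'-s'$.

For a change of data $\Delta$, consider the residual

$$
\Phi(\chi,\Delta)=\big((A+\Delta A)X,\ (A+\Delta A)^Ty+S\big)-d-\Delta d .
$$

For $\|\chi\|\le\theta/8$ and $\|\Delta\|\le B^{-16}$, conditions (4) and (7) give

$$
\|\Phi(\chi,\Delta)\|\le2B^{-15}+C\|\chi\|,\qquad
\|\partial_\chi\Phi(\chi,\Delta)-\partial_\chi\Phi(0,0)\|\le C(B^3\|\chi\|+\|\Delta\|). \tag{8}
$$

Let $J$ be the derivative of $\Phi$ with respect to $(v,\eta)$ at $(0,0)$. Let $W\subseteq E_1\times\mathbb R^m$ be spanned by the right singular vectors of $J$ with singular values below $B^{-5}$. Let $J^+$ be the pseudoinverse of the restriction of $J$ to $W^\perp$, so that $\|J^+\|\le B^5$. The *size* of the model is

$$
\kappa=\dim E_0+\dim W .
$$

Write $(v,\eta)=\omega+\bar\omega$ with $\omega\in W$ and $\bar\omega\in W^\perp$. We keep the variable $q=(\omega,x',s')$, of dimension at most $2\kappa$, and call it admissible if it is real and satisfies (6). We eliminate $\bar\omega$ by the iteration

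$$
\bar\omega\leftarrow\bar\omega-J^+\Phi(\chi,\Delta),\qquad\text{starting from }\bar\omega=0. \tag{9}
$$

Only $J$ is factorized. Let $\Theta(q,\Delta)$ and $f(q,\Delta)$ be the values of $\Gamma$ and $\Phi$ at the limit.

**Lemma 2** *On the complex domain $\Omega=\{\|q\|<B^{-15},\ \|\Delta\|<B^{-16}\}$, iteration (9) contracts with ratio $1/2$. The maps $\Theta$ and $f$ are holomorphic and bounded by $B$, and $f$ takes values in a fixed subspace of dimension $\kappa$. For real $\Delta$ with $\|\Delta\|<B^{-16}$, the following hold.*

*(i) If $(q,\Delta)\in\Omega$ and $q$ is admissible, then $\Theta(q,\Delta)$ is a solution of $(A+\Delta A,\ d+\Delta d+f(q,\Delta))$.*

*(ii) Every solution $z$ of $(A+\Delta A,d+\Delta d)$ with $\|z-z^\circ\|\le B^{-16}$ equals $\Theta(q,\Delta)$ for an admissible $q$ with $\|q\|\le3B^{-16}$ and $f(q,\Delta)=0$.*

*Proof* Consider the map in (9) on the complex ball $\|\bar\omega\|\le B^{-9}$. By (8), its derivative has norm at most $CB^5(B^{-6}+B^{-16})\le1/2$, and it moves the origin by at most $CB^{-10}$. It is therefore a contraction of this ball.

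The iterates are holomorphic in $(q,\Delta)$, are real for real arguments, and converge uniformly. This gives holomorphy, and the bounds follow from (4), (7) and (8). At the fixed point, $\Phi$ is orthogonal to $J(W^\perp)$, which has dimension $N-\kappa$. Statement (i) is the definition of $\Phi$ together with the complementarity of $X$ and $S$.

For (ii), let $z=(w,y)$ be such a solution. Given $a=v+a_0$ with $v\in E_1$ and $a_0\in E_0$, put

$$
x'=(x_0^\circ-s_0^\circ+a_0)_+-x_0^\circ,\qquad s'=(x_0^\circ-s_0^\circ+a_0)_--s_0^\circ .
$$

Then (6) holds, $x'-s'=a_0$, and the map $a\mapsto(v,x',s')$ is $1$-Lipschitz and sends $0$ to $0$. By (7), the map $a\mapsto X-S-w^\circ-a$ vanishes at $0$ and has Lipschitz constant at most $CB^{-13}\le1/2$ on $\|a\|\le2B^{-16}$.

The contraction principle gives an $a$ in this ball with $X-S=w$. Since $X$ and $S$ are complementary, $X=w_+$ and $S=w_-$. With $\eta=y-y^\circ$ we obtain an admissible $\chi$ with $\|\chi\|\le3B^{-16}$ and $\Phi(\chi,\Delta)=0$. Its component $\bar\omega$ must be the unique fixed point of (9). □

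Near a center, then, the perturbed problem is equivalent to $\kappa$ analytic equations $f=0$ together with the complementarity condition (6) in $E_0$. When a solution is represented as in (ii), we say that the model *captures* it. It remains to show that the models are small and that few are needed.

### 3.2 Counting Near-Solutions

For $\beta>0$ define the random set

$$
Y(\beta)=\{z:\ \|F(z)-d\|\le\beta,\ \|z\|\le3R\}.
$$

All three of our probability estimates rest on the next lemma.

**Lemma 3** *Let $\beta\le B^{-3}$, let $\mathcal S$ be a deterministic set, and let $\mathcal S^+$ be its open $B^3\beta$-neighborhood. Let $\mathcal N$ be the largest number of points of $Y(\beta)\cap\mathcal S$ with pairwise distances at least $B^3\beta$. Then*

$$
\mathbb E\,\mathcal N\le6\,\pi(\mathcal S^+)\le 6 .
$$

*Proof* Take such points $z_i$. By Lemma 1 their images under $G$ are at least $B\beta/3$ apart. So the balls of radius $N\beta$ around these images are disjoint.

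If $\zeta$ lies in the $i$th ball, then $z=G^{-1}(\zeta)$ satisfies $\|z-z_i\|\le3NB^2\beta<B^3\beta$ and $\|F(z)-F(z_i)\|\le N\beta$. Hence

$$
z\in\mathcal S^+,\qquad\|z\|\le4R,\qquad\|F(z)-d\|\le(N+1)\beta. \tag{10}
$$

With $V_N$ the volume of the unit ball, it follows that

$$
\mathcal N\,V_N(N\beta)^N\le\operatorname{vol}\{\zeta:\ G^{-1}(\zeta)\text{ satisfies (10)}\}.
$$

Now fix $\zeta$ for which the first two conditions in (10) hold. Every $d$ satisfying the third has $\|d-\zeta\|\le(N+1)\beta+4\alpha R$. By (2), $L$ times this distance is at most $0.01$. By (3), the third condition therefore has probability at most $2e^{0.01}\varphi(\zeta)V_N((N+1)\beta)^N$. Integrating over $\zeta$ gives

$$
\mathbb E\,\mathcal N\le2e^{0.01}(1+1/N)^N\pi(\mathcal S^+)\le6\pi(\mathcal S^+).\qquad\square
$$

It matters that $F\circ G^{-1}$ has Lipschitz constant one. A larger constant would be raised to the power $N$.

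### 3.3 Size of the Models

We treat the two terms of $\kappa$ in turn. Both estimates hold for all centers at once.

**Lemma 4** *For every integer $j\ge1$, the probability that some center has $\dim E_0\ge j$ is at most $12B^{-j}$.*

*Proof* Let $n(w)$ be the total dimension of the Peirce spaces of $w$ whose two eigenvalues lie in $[-2\theta,2\theta]$. We first show that

$$
\int B^{n(w)}\,d\pi\le2. \tag{11}
$$

Let $\psi$ be the odd, continuous, piecewise linear function with slope $B$ on $[-2\theta,2\theta]$ and slope $1$ elsewhere. Then $\Psi(w,y)=(\psi(w),y)$ is a bi-Lipschitz homeomorphism. It moves each point by at most $2\sqrt N B\theta$. By Lemma 1, (2) and (3), we have $\varphi(G(\Psi z))\ge\varphi(G(z))/2$.

Almost every $w$ has no eigenvalue in $\{0,\pm2\theta\}$. At such a point, take an orthonormal basis adapted to the Peirce decomposition. The derivatives of $w_+$ and $-w_-$ are then diagonal matrices $P$ and $Q$ with nonnegative entries, and

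$$
DG(z)(\dot w,\dot y)=(AP\dot w+\alpha\dot y,\ A^T\dot y-Q\dot w-\alpha P\dot w).
$$

Put $H=\alpha I+\alpha^{-1}A^TA$. A Schur complement and an expansion by columns give

$$
|\det DG|=\alpha^m\det(Q+HP)=\alpha^m\sum_{I\subseteq\{1,\dots,n\}}\det(H_{II})\prod_{l\in I}P_{ll}\prod_{l\notin I}Q_{ll}. \tag{12}
$$

All the principal minors are positive, since $H$ is positive definite.

The same formula holds for $G\circ\Psi$, with $P$ and $Q$ replaced by the derivatives of $\psi(w)_+$ and $-\psi(w)_-$. The scalar functions $\psi(\lambda)_+-\lambda_+$ and $\lambda_--\psi(\lambda)_-$ are nondecreasing, so no diagonal entry decreases. On the $n(w)$ basis vectors whose eigenvalues are both small, the entries of both matrices are multiplied by $B$. Every term of (12) thus grows by a factor of at least $B^{n(w)}$. Consequently,

$$
1=\int\varphi(G(\Psi z))\,|\det D(G\circ\Psi)(z)|\,dz\ \ge\ \frac12\int B^{n(w)}\,d\pi ,
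$$

which is (11).

Let $\mathcal S$ be the set of points at which the subalgebra $E_0$, formed with threshold $\theta$, has dimension at least $j$. In a simple component, this dimension is an increasing function of the number of small eigenvalues. Since eigenvalues are $1$-Lipschitz, $n(w)\ge j$ on the $\theta$-neighborhood of $\mathcal S$. By (11), this neighborhood has $\pi$-measure at most $2B^{-j}$. Every center lies in $Y(B^{-15})$, so Lemma 3 with $\beta=B^{-15}$ and Markov's inequality finish the proof. □

**Lemma 5** *For every integer $j\ge1$, the probability that some center has $\dim W\ge j$ is at most $6B^{-j}$.*

*Proof* Suppose such a center exists. For real $\omega\in W$ with $\|\omega\|\le B^{-9}$, let $z(\omega)=(X-S,y)$ be given by (5) with $(v,\eta)=\omega$ and $x'=s'=0$. This choice is admissible, so (4) and (8) give

$$
\|F(z(\omega))-d\|\le B^{-15}+B^{-5}B^{-9}+CB^3B^{-18}\le3B^{-14}.
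$$

Thus $z(\omega)\in Y(\beta)$ with $\beta=3B^{-14}$.

The derivative of $z(\omega)$ at $0$ is the inclusion map. By (7), $\|z(\omega)-z(\omega')\|\ge\|\omega-\omega'\|/2$. By comparison of volumes, the ball of radius $B^{-9}$ in $W$ contains at least $(B^2/6)^j\ge B^j$ points that are $6B^{-11}$ apart. Their images are at least $B^3\beta$ apart. By Lemma 3 and Markov's inequality, $Y(\beta)$ contains this many separated points with probability at most $6B^{-j}$. □

### 3.4 Choice of Centers

One center need not suffice, because a small change of data can move the solution across a long face. We show that all the relevant solutions lie close to an affine space of low dimension. Set

$$
\delta=B^{-49}.
$$

**Lemma 6** *In $B^{O(1)}$ operations one can either certify that no real change with $\|\Delta\|\le\delta$ gives a problem with a solution of norm at most $R$, or compute an affine space $z_0+V$ with $\|z_0\|\le R$ such that all those solutions lie within $B^{-17}$ of it. For every integer $j\ge1$, the probability that $\dim V\ge j$ is at most $6B^{-j}$.*

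*Proof* Let $\mathcal C(\tau)$ be the set of points $(x-s,y)$ for which

$$
x,s\in\mathcal K,\quad\|(x,y,s)\|\le R,\quad\|(Ax,A^Ty+s)-d\|\le\tau,\quad\langle c,x\rangle-b^Ty\le\tau. \tag{13}
$$

This set is convex. Take $\tau=B^{-47}$. The identity

$$
\langle c,x\rangle-b^Ty=\langle x,s\rangle+y^T(Ax-b)-\langle x,A^Ty+s-c\rangle
$$

shows that each solution in the statement, whose residual is at most $2R\delta$, has gap at most $2R^2\delta$. So it lies in $\mathcal C(\tau)$.

Conversely, a triple satisfying (13) with $2\tau$ in place of $\tau$ has $\langle x,s\rangle\le4R\tau$. Put $w=x-s$ and $a=x-w_+=s-w_-$. Then

$$
\langle x,s\rangle=\|a\|^2+\langle s,w_+\rangle+\langle x,w_-\rangle\ge\|a\|^2 .
$$

Hence $\|F(w,y)-d\|\le2\tau+4\sqrt{R\tau}\le B^{-23}$. Also $\|(w,y)\|\le R$. Therefore $\mathcal C(2\tau)\subseteq Y(B^{-23})$.

Given a linear function of norm at most one, we can either certify that $\mathcal C(\tau)$ is empty, or find a point of $\mathcal C(2\tau)$ whose value is at least the maximum over $\mathcal C(\tau)$ minus $B^{-18}$. Indeed, $\mathcal C(\tau)$ is empty if $\|d\|>3R$. Otherwise, penalize the larger violation of the last two constraints in (13) with weight $3R/\tau$, and apply the projected subgradient method for $B^{O(1)}$ steps. If $\mathcal C(\tau)$ is nonempty, a $B^{-18}$-optimal point has violation at most $\tau$.

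Start with any $z_0\in\mathcal C(2\tau)$ and $V=\{0\}$. Approximately maximize each coordinate of the projection of $z-z_0$ onto $V^\perp$, with both signs. If a returned point has value at least $B^{-18}$, add its direction to $V$ and repeat. This happens at most $N$ times. At termination, $\mathcal C(\tau)$ lies within $2\sqrt NB^{-18}\le B^{-17}$ of $z_0+V$.

If $\dim V\ge j$, the first $j+1$ points span a simplex in $\mathcal C(2\tau)$ of $j$-dimensional volume at least $B^{-18j}/j!$. A maximal $B^{-20}$-separated subset of it has at least $(B^2/2j)^j\ge B^j$ points. Lemma 3 with $\beta=B^{-23}$ bounds the probability of this by $6B^{-j}$. □

We now choose the centers. In orthonormal coordinates on $z_0+V$ with origin $z_0$, take the grid of mesh $B^{-18}$ with coordinates bounded by $3R$. Keep the points that satisfy (4). There are at most $B^{19\dim V}$ of them.

Each solution in Lemma 6 is within $2B^{-17}$ of a grid point. That point has norm at most $2R$ and residual at most $2R\delta+4B^{-17}$, so it is kept. By Lemma 2(ii), its model captures the solution.

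### 3.5 Summary

Applying Lemmas 4–6 with $j=k+1$ gives the main result for a single problem.

**Theorem 1** *Let $\mathcal K$ be a symmetric cone, let $\|A\|\le1$, let $d$ be Gaussian with covariance $\sigma^2I$, and let $B$ satisfy (2). The construction above returns reduced models that capture every solution of norm at most $R$ of every problem $(A+\Delta A,d+\Delta d)$ with $\|\Delta\|\le B^{-49}$. For each integer $k\ge0$, with probability at least $1-24B^{-k-1}$,*

1. *there are at most $B^{19k}$ models,*
2. *each has size at most $2k$, and*
3. *the construction takes $B^{O(k+1)}$ operations.*

If the original problem has a solution of norm at most $R$, we may take it as $z_0$. For $k=0$ there is then one model, built from the final solution alone, and iteration (9) solves all the nearby problems. Each increase of $k$ by one divides the failure probability by $B$, while the radius stays the same. This is what permits a union bound over a parameter space.

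A *normalized family* consists of problems

$$
\mathcal P(t)=(A(t),\ \bar d(t)+\xi),\qquad t\in[0,1]^p,\quad p\ge1.
$$

Here $A(t)$ and $\bar d(t)$ are deterministic and affine in $t$. We require $\|A(t)\|\le1$, and that the change of data from $t$ to $t'$ has norm at most $\|t-t'\|_\infty$. The vector $\xi\sim N(0,\sigma^2I)$ is drawn once for the whole family.

**Theorem 2** *Consider a normalized family over a symmetric cone, and let $B$ satisfy (2). With probability at least $1-24/B$, one can construct in $B^{O(p)}$ operations at most $B^{1000p}$ reduced models, each of size at most $100p$, that capture every solution of norm at most $R$ of every $\mathcal P(t)$.*

*Proof* Choose at most $B^{50p}$ points $t^\circ\in[0,1]^p$ such that every $t$ is within $\delta$ of one of them in the maximum norm. Apply Theorem 1 to each $\mathcal P(t^\circ)$ with $k=50p$. The failure probabilities sum to at most $24/B$, and the number of models is at most $B^{50p}B^{950p}$. □

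Since $B$ may be increased freely, the bounds for fixed $p$ are also polynomial in the inverse of the failure probability. The event in Theorem 2 involves neither $t$ nor a tolerance. It therefore covers every sequence of parameters that a calling program might choose.

## 4 Algorithms for a Fixed Number of Parameters

In this section $p$ is fixed, exponents may depend on $p$, and the event of Theorem 2 is assumed to hold. Let $0<\epsilon<1/2$ and $\ell=\log(B/\epsilon)$. For a model built at $t^\circ$, we substitute the change of data from $t^\circ$ to $t$ and write $\Theta(q,t)$ and $f(q,t)$.

We use two facts from real algebraic geometry [4]. They concern $M$ polynomials of degree at most $D$ in a fixed number of variables.

- Formulas in these polynomials can be decided, and their quantifiers eliminated, in $(MD)^{O(1)}$ operations. The resulting polynomials have degree $D^{O(1)}$.
- A cylindrical decomposition into cells on which all the signs are constant can be computed in $(MD)^{O(1)}$ operations. Above each cell, the sections are real roots of polynomials of degree $D^{O(1)}$.

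### 4.1 Polynomial Models

**Lemma 7** *For each model one can compute, in $(B\ell)^{O(1)}$ operations, polynomial maps $\tilde\Theta$ and $\tilde f$ of degree $O(\ell)$ that differ from $\Theta$ and $f$ by at most $\epsilon/4$ for all real $(q,t)$ with $\|q\|\le4B^{-16}$ and $\|t-t^\circ\|_\infty\le\delta$.*

*Proof* Stop iteration (9) after $O(\ell)$ steps, and cut the exponential series in (5) after $O(\ell)$ terms. Since (9) contracts with ratio $1/2$, this changes $\Theta$ and $f$ by at most $\epsilon/8$, uniformly on $\Omega$.

For $(q,t)$ as in the statement, the points $(\lambda q,\ t^\circ+\lambda(t-t^\circ))$ with complex $|\lambda|\le2$ correspond to points of $\Omega$. By Cauchy's estimate, the Taylor polynomials of degree $D$ of the modified maps at $(0,t^\circ)$ have error at most $2B\cdot2^{-D}$. Thus $D=O(\ell)$ suffices.

These polynomials are obtained by running the same steps on power series truncated at degree $D$. There are $O(p)$ variables, so each series has $\ell^{O(1)}$ coefficients. □

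Call $q$ a *witness* for $t\in[0,1]^p$ in a given model if

$$
q\text{ is admissible},\quad\|q\|\le3B^{-16},\quad\|t-t^\circ\|_\infty\le\delta,\quad\|\tilde f(q,t)\|^2\le\epsilon^2/4. \tag{14}
$$

An element of $E_0$ lies in $\mathcal K$ exactly when it is a square in $E_0$. Hence (14) is an existential formula with $O(p)$ variables and $O(p)$ polynomials of degree $O(\ell)$.

Every captured solution provides a witness. Conversely, a witness has $\|f(q,t)\|\le3\epsilon/4$. By Cauchy's estimates, $\Theta$ and $f$ have Lipschitz constants $B^{O(1)}$ on the region in Lemma 7. Lemma 2(i) therefore gives the following statement.

> (∗) If $q$ is a witness for $t$, and $(\tilde q,\tilde t)$ lies in that region within $\epsilon B^{-C}$ of $(q,t)$, then $\tilde\Theta(\tilde q,\tilde t)$ is an $\epsilon$-solution of $\mathcal P(\tilde t)$.

When a witness exists, such an approximation can be found by bisecting its coordinates in turn. This takes $O(\ell)$ calls to the decision procedure, and so $\ell^{O(1)}$ operations.

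### 4.2 Reoptimization by Table Lookup

**Theorem 3** *Fix $p$ and consider a normalized family over a symmetric cone. On the event of Theorem 2, for every $\epsilon\in(0,1/2)$, a table with the following property can be built in $(B\ell)^{O(1)}$ operations. Given any $t\in[0,1]^p$, a query takes $\ell^{O(1)}$ operations and either*

1. *correctly reports that $\mathcal P(t)$ has no solution of norm at most $R$, or*
2. *returns a description of an $\epsilon$-solution of $\mathcal P(t)$, from which each coordinate is computed in $\ell^{O(1)}$ operations.*

*Proof* For each model, eliminate the quantifiers from the statement that $t$ has a witness. In total this gives $(B\ell)^{O(1)}$ polynomials in $t$, each of degree $\ell^{O(1)}$. Compute a cylindrical decomposition of $\mathbb R^p$ for them. The set of models that have a witness is constant on each cell. Store one such model with the cell, or record that there is none.

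To answer a query, we locate $t$ one coordinate at a time, as in [10]. Suppose the cell of $(t_1,\dots,t_{i-1})$ is known. The sections above it are ordered, and each is stored as a polynomial of degree $\ell^{O(1)}$ together with the index of one of its real roots. After substituting $t_1,\dots,t_{i-1}$, a Sturm sequence compares $t_i$ with that root in $\ell^{O(1)}$ operations. Binary search needs $O(\ell)$ such comparisons.

If the final cell has no model, then by Theorem 2 there is no solution of norm at most $R$. Otherwise, approximate a witness by some $\tilde q$ and return it with the index of the model. By (∗), $\tilde\Theta(\tilde q,t)$ is an $\epsilon$-solution. Each of its coordinates is a stored polynomial with $\ell^{O(1)}$ terms. □

A query performs no linear algebra in dimension $N$ and does not read $A$.

### 4.3 Optimization over the Family

Let $g(t,x,y,s)$ be a polynomial of fixed degree whose coefficients, in orthonormal coordinates, have absolute value at most one. It may be chosen after the noise is known. Consider the bilevel problem

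$$
g^*=\min\{g(t,x,y,s):\ t\in[0,1]^p,\ (x,y,s)\text{ solves }\mathcal P(t),\ \|(x,y,s)\|\le R\}. \tag{15}
$$

**Theorem 4** *Fix $p$ and the degree of $g$, and consider a normalized family over a symmetric cone. Suppose the event of Theorem 2 holds and (15) is feasible. Then in $(B\ell)^{O(1)}$ operations one can find $t\in[0,1]^p$ and an $\epsilon$-solution of $\mathcal P(t)$ at which $g\le g^*+\epsilon$.*

*Proof* On triples of norm at most $2B$, the polynomial $g$ and its gradient are bounded by $B^{O(1)}$. Apply Section 4.1 with tolerance $\epsilon'=\epsilon B^{-C'}$, where $C'$ is large enough that an error of $\epsilon'$ in the arguments changes $g$ by at most $\epsilon/4$.

For each model, minimize the polynomial $g(t,\tilde\Theta(q,t))$ over the pairs $(q,t)$ that satisfy (14). Bisection on the value does this to accuracy $\epsilon/4$ with $O(\ell)$ calls to the decision procedure. A minimizer of (15) is captured by some model, so the best level found is at most $g^*+\epsilon/2$.

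Now bisect on the coordinates of $(q,t)$ within that level set, keeping $t$ in $[0,1]^p$ and within $\delta$ of $t^\circ$. By (∗), this gives an $\epsilon'$-solution, and its value is at most $g^*+\epsilon$. □

Since $A$ may depend on $t$, problem (15) allows bilinear matrix constraints with $p$ complicating variables. It also covers concave quadratic objectives of rank $p$, through the identity

$$
\langle c,x\rangle-\tfrac12\|Mx\|^2=\min_t\left\{\tfrac12\|t\|^2+\langle c-M^Tt,x\rangle\right\}.
$$

In both cases the parameter range and the data must first be normalized, and the guarantee refers to the perturbed problem and to solutions of norm at most $R$.

## 5 Limits of the Reduction

Both examples below are linear programs. For $\mathcal K=\mathbb R^n_+$, the exponentials in (5) are positive diagonal matrices. A model of size $\kappa$ therefore captures solutions with at most $3^\kappa$ different sign patterns of $x-s$.

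### 5.1 The Perturbation Is Needed

The following is a folding construction of the kind behind the lower bound in [18]. Minimize $\sum_{j=1}^r3^{-j}(x_j+x_j')$ over nonnegative variables subject to

$$
x_1-x_1'=t,\qquad x_{j+1}-x_{j+1}'-x_j-x_j'=-2^{-j}\quad(1\le j<r).
$$

Define $a_1=t$ and $a_{j+1}=|a_j|-2^{-j}$. Then $x_j=(a_j)_+$ and $x_j'=(a_j)_-$ give a feasible point.

The dual constraints are $|y_j|\le3^{-j}+y_{j+1}$, with $y_{r+1}=0$. Choose $y_j=\pm(3^{-j}+y_{j+1})$ according to the sign of $a_j$. Backward induction gives $|y_{j+1}|\le3^{-j}/2$, so this choice is feasible and complementary.

These solutions have norm $O(1)$, and dividing the equations by $2$ normalizes the family. As $t$ ranges over $[0,1]$, the vector $(a_2,\dots,a_r)$ takes all $2^{r-1}$ strict sign patterns. Without noise, at least $2^{r-1}3^{-\kappa}$ models of size $\kappa$ are therefore needed, although $p=1$, $R=O(1)$ and $N=3r$.

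### 5.2 The Exponent Must Grow with $p$

Minimize $\sum_{i,l}(x_{il}+x_{il}')$ over nonnegative variables subject to

$$
\frac{x_{il}-x_{il}'}{2}=\frac{1}{\sqrt{rp}}\Big(t_l-\frac{i-1/2}{r}\Big),\qquad 1\le i\le r,\quad 1\le l\le p .
$$

This family is normalized. Take $\sigma=(rp)^{-3}$. By Chebyshev's inequality, with probability at least $1-48(rp)^{-2}$ every coordinate of the noise has absolute value below $1/(4r\sqrt{rp})$.

In that case the solutions have norm $O(\sqrt{rp})$, and the points $t\in\{0,1/r,\dots,1\}^p$ give $(r+1)^p$ different sign patterns. Hence at least $(r+1)^p3^{-\kappa}$ models are needed. For $\kappa=O(p)$ and sufficiently large $r\ge p$, this is $(NR/\sigma)^{\Omega(p)}$. The form of the bound in Theorem 2 is thus the right one for these models.

## 6 Conclusion and Future Work

We have shown that noise on $b$ and $c$ alone limits the degeneracy of a whole normalized family of conic problems. With high probability, near every solution of norm at most $R$, all but $O(p)$ unknowns can be eliminated with one factorization. For fixed $p$, polynomially many such eliminations cover the family. The cost of reoptimization per coordinate is then polylogarithmic in $NR/\sigma$ and $1/\epsilon$.

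We have not tried to optimize the exponents, and we make no claim about practical performance. The guarantees hold with high probability and in real arithmetic. We do not bound the expected running time or the bit complexity.

Two extensions seem especially worthwhile. The first is to remove the polynomial dependence on $R$, perhaps by perturbing $A$ as well and working in the homogeneous model. The second is to treat nonsymmetric cones. The proofs of Lemmas 1 and 3 use only projections onto a closed convex cone and its dual, so what is missing there is an analogue of the coordinates (5) and of Lemma 4.

## References

1. Alberti, G., Ambrosio, L.: *A geometrical approach to monotone functions in $\mathbb R^n$.* Math. Z. 230, 259–316 (1999).
2. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: *Complementarity and nondegeneracy in semidefinite programming.* Math. Program. 77, 111–128 (1997).
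3. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: *Beyond smoothed analysis: analyzing the simplex method by-the-book.* arXiv:2510.21613 (2025).
4. Basu, S., Pollack, R., Roy, M.-F.: *Algorithms in Real Algebraic Geometry*, 2nd edn. Springer (2006).
5. Beier, R., Vöcking, B.: *Typical properties of winners and losers in discrete optimization.* SIAM J. Comput. 35(4), 855–881 (2006).
6. Bellon, A., Henrion, D., Kungurtsev, V., Mareček, J.: *Parametric semidefinite programming: geometry of the trajectory of solutions.* arXiv:2104.05445 (2021).
7. Bemporad, A., Filippi, C.: *An algorithm for approximate multiparametric convex programming.* Comput. Optim. Appl. 35, 87–108 (2006).
8. Bemporad, A., Morari, M., Dua, V., Pistikopoulos, E.N.: *The explicit linear quadratic regulator for constrained systems.* Automatica 38(1), 3–20 (2002).
9. Bonnans, J.F., Shapiro, A.: *Perturbation Analysis of Optimization Problems.* Springer (2000).
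10. Chazelle, B., Sharir, M.: *An algorithm for generalized point location and its applications.* J. Symbolic Comput. 10, 281–309 (1990).
11. Chen, Y., Goulart, P., Jones, C.: *A warmstarting technique for general conic optimization in interior point methods.* arXiv:2512.00693 (2025).
12. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: *Generic minimizing behavior in semialgebraic optimization.* SIAM J. Optim. 26(1), 513–534 (2016).
13. Faraut, J., Korányi, A.: *Analysis on Symmetric Cones.* Oxford University Press (1994).
14. Hauenstein, J.D., Mohammad-Nezhad, A., Tang, T., Terlaky, T.: *On computing the nonlinearity interval in parametric semidefinite optimization.* arXiv:1908.10499 (2019).
15. Kelner, J.A., Nikolova, E.: *On the hardness and smoothed complexity of quasi-concave minimization.* Proc. 48th IEEE FOCS (2007).
16. Kelner, J.A., Spielman, D.A.: *A randomized polynomial-time simplex algorithm for linear programming.* Proc. 38th ACM STOC (2006).
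17. Minty, G.J.: *Monotone (nonlinear) operators in Hilbert space.* Duke Math. J. 29, 341–346 (1962).
18. Murty, K.G.: *Computational complexity of parametric linear programming.* Math. Program. 19, 213–219 (1980).
19. Nie, J., Ranestad, K., Sturmfels, B.: *The algebraic degree of semidefinite programming.* Math. Program. 122, 379–405 (2010).
20. Pardalos, P.M., Vavasis, S.A.: *Quadratic programming with one negative eigenvalue is NP-hard.* J. Global Optim. 1, 15–22 (1991).
21. Permenter, F.: *A geodesic interior-point method for linear optimization over symmetric cones.* SIAM J. Optim. 33(2) (2023).
22. Röglin, H., Teng, S.-H.: *Smoothed analysis of multiobjective optimization.* Proc. 50th IEEE FOCS (2009).
23. Skajaa, A., Andersen, E.D., Ye, Y.: *Warmstarting the homogeneous and self-dual interior point method for linear and conic quadratic problems.* Math. Program. Comput. 5, 1–25 (2013).
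24. Spielman, D.A., Teng, S.-H.: *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time.* J. ACM 51(3), 385–463 (2004).
25. Sun, D., Sun, J.: *Löwner's operator and spectral functions in Euclidean Jordan algebras.* Math. Oper. Res. 33(2), 421–445 (2008).
26. Yildirim, E.A., Wright, S.J.: *Warm-start strategies in interior-point methods for linear programming.* SIAM J. Optim. 12(3), 782–810 (2002).
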